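# WHEN ACTION-COORDINATES BREAK THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for control from images either assume a class of encoders that contains the true one, or need data exponential in the dimension $d$ of the hidden state. We show that action-coordinates can remove both requirements. We consider noise-free dynamics on an unbounded state space, observed through an unknown $D$-bi-Lipschitz function of the offset to the target. The offline data are one episode that starts at the target. If the test context displaces the target and rescales each actuator by a bounded factor, then $\tilde O(d^5D^8\log(R/\varepsilon))$ frames reduce the offset from $R$ to $\varepsilon$. The controller replays the offline episode and finds the center of symmetry of an averaged image distance. For large fixed $D$, learning a memoryless encoder or a forward model takes $e^{\Omega(d)}$ frames in the worst case. For such $D$ we also determine the worst-case cost of halving the offset under richer contexts. It is $d^{\Theta(D^2)}$ if the context rotates the actions, and $e^{\Theta(d)}$ if it may apply any linear map within a small fixed distance of the identity. Any fixed tolerance for non-commuting actions makes the cost exponential as well.

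## 1 INTRODUCTION

A world model for precise positioning has to turn images into a displacement that ends at the target. Anonymous (2026) proposed to do this through *action-coordinates*, in which actions are translations and the target is the origin. They proved that a fully actuated system admits a full chart in which actions are translations exactly when its actions compose additively. They also showed that an encoder reading a single frame can represent the coordinates if the image determines the offset to the target. How much data is needed remained open, and they stress that an encoder may exist without being learnable (their Section F.3).

We ask what the existence of action-coordinates is worth statistically when the kinematics and the camera are unknown and no function class is given. One expects an exponential answer, since the unknown is an arbitrary Lipschitz function of $d$ variables. For learning the encoder, this is correct. For reaching the target, it is not. Two executions of the same actions keep the same offset, however long they run. A controller can therefore compare many pairs of images that all share one unknown offset, and average the observation map away.

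Section 2 turns this observation into a controller of polynomial cost. Section 3 treats contexts that rotate the actions and finds the exponent of the cost up to a constant factor. Section 4 shows that commuting actions, long probing moves and a restriction on the context are each necessary. All proofs are in Sections A to C.

### 1.1 Problem formulation

Let $z\in\mathbb R^d$ be the value of a full action-coordinate chart anchored at the target. The physical dynamics may be non-linear and the chart is unknown. In the chart, an episode evolves by
$$z_{t+1}=z_t+Ba_t,\qquad a_t\in[-1,1]^d,$$
where the gain $B$ and the initial offset $z_0$ are hidden. As in Proposition 6 of Anonymous (2026), the observation $\iota(z)\in\mathbb R^p$ depends on the context only through $z$. The dimension $p$ is arbitrary. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $c,C$ for positive absolute constants.

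**Definition 1** (Distortion). The map $\iota$ has *distortion at most* $D$ if
$$|z-z'|\le|\iota(z)-\iota(z')|\le D|z-z'|\qquad\text{for all }z,z'.\tag{1}$$

A *learner* is a randomized algorithm that knows $D$ but not $\iota$, and works in two phases.

- In the *offline phase* it starts at the target of a reference context. We choose the basis of the chart so that this context has gain $I$.
- In the *test phase* it controls one episode with unknown $(B,z_0)$, without resets. A displacement $x$, the sum of its actions so far, puts it at $z_0+Bx$.

A *frame* is an observation that the learner reads. It may take several steps between frames. Like the policies of Anonymous (2026), it acts on observations and actions alone. In our upper bounds the offline phase is one open-loop episode. Our lower bounds allow it to be adaptive and to reset to the target.

### 1.2 Contexts and main result

For a set $\mathcal B$ of gains, let $N(d,D,\mathcal B)$ be the least total number of frames with which some learner ends at $|z|\le\frac12$ with probability at least $\frac23$. The learner must do so for every $\iota$ of distortion at most $D$, every $B\in\mathcal B$ and every $|z_0|\le1$.

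**Theorem 1** (Three regimes).

1. *If $\mathcal B$ consists of the diagonal matrices with entries of modulus in $[\frac12,2]$, then $N(d,D,\mathcal B)=\tilde O(d^5D^8)$.*
2. *If $\mathcal B$ is the orthogonal group, $D\ge400$ is fixed and $d$ is large enough, then $d^{cD^2}\le N(d,D,\mathcal B)\le d^{CD^2}$.*
3. *If $\mathcal B=\{B:\|B-I\|\le\eta\}$ with $0<\eta\le\frac1{10}$, and $D\ge400$, then $c\,e^{c\eta^2d}\le N(d,D,\mathcal B)\le(CD)^d$.*

The first two classes model an actuator calibration and an unknown action frame, as in the Interferobot and SpheroEnv tasks of Anonymous (2026). In all three classes a memoryless encoder realizes the chart, so realizability does not distinguish them.

### 1.3 Related work

The closest guarantee is that of Dean & Recht (2021). They assume known linear dynamics and a bi-Lipschitz observation map, which they invert by kernel regression. Their error after $n$ samples is of order $n^{-1/(d+4)}$. Mhammedi et al. (2020) obtain polynomial bounds for linear latent dynamics, given a decoder class that contains the true decoder. Song et al. (2024) allow Lipschitz latent dynamics, and need both such a class and data exponential in $d$. These works cover more general dynamics and objectives than ours, and their guarantees keep these requirements for translations. To our knowledge, Theorem 1 gives the first bounds for reaching a target that are polynomial in $d$ and uniform over all bi-Lipschitz observation maps.

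Image distances are used for visual homing (Zeil et al., 2003), and summing them along a route is the basis of SeqSLAM (Milford & Wyeth, 2012). Korman et al. (2011) study the query complexity of affine image matching in the plane. Averaging over random translates underlies self-correction (Blum et al., 1993). It is also a classical way to remove non-linearity from maps between Banach spaces (Lindenstrauss, 1964; Aharoni et al., 1985), and our smoothing step resembles proofs of Bourgain's discretization theorem (Giladi et al., 2012). We combine this averaging with symmetry to locate a hidden origin from finitely many samples.

Our proofs borrow further tools. The upper bounds use the elliptical potential (see Abbasi-Yadkori et al., 2011), low-degree Gaussian approximation (Klivans et al., 2008), and the correction of a biased estimator by simulation (Gouriéroux et al., 1993). The lower bounds use random projections of manifolds (Baraniuk & Wakin, 2009), the near-orthogonality of rotated high-degree functions (compare Diakonikolas et al., 2017), directions hidden by concentration (Singer & Vondrák, 2015), and outer bi-Lipschitz extensions (Mahabadi et al., 2018).

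## 2 CONTROL WITHOUT AN ENCODER

For diagonal or nearly known gains, a rough way of comparing two images is enough.

**Definition 2** (Coarse dissimilarity). Let frames be drawn independently, each from a law that depends only on the current $z$. A known symmetric measurable function $\rho\ge0$ is a *$(D,\nu)$-dissimilarity* if, for all $z,z'$, frames $o$ at $z$ and $o'$ at $z'$ almost surely satisfy
$$|z-z'|-\nu\le\rho(o,o')\le D|z-z'|+\nu.$$

Under (1), the Euclidean distance is a $(D,0)$-dissimilarity. The definition also covers quantized images and bounded noise with an unknown, state-dependent bias. It asks for neither continuity nor a triangle inequality. Below, $\tilde O$ hides powers of $\log\big(2dD(1+\nu/\varepsilon)\log(2R/\varepsilon)/\delta\big)$.

**Theorem 2** (Control by replay). *Let $\rho$ be a $(D,\nu)$-dissimilarity, $0<\varepsilon\le R/2$ and $0<\delta<1$. There are $\eta_0\ge1/\mathrm{poly}(d,D,\nu/\varepsilon)$ and a learner that ends at $|z|\le\varepsilon$ with probability at least $1-\delta$ whenever $|z_0|\le R$ and $\|B-I\|\le\eta_0$. It reads*
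$$\tilde O\Big(\big(d^5D^8+d^3D^4\nu^2/\varepsilon^2\big)\log(R/\varepsilon)\Big)$$
*frames and takes $(1+R)\,\mathrm{poly}(d,D,\nu/\varepsilon)$ steps per frame in expectation. Its computation consists of evaluations of $\rho$, medians of means and $d\times d$ linear algebra.*

The precision $\varepsilon$ may lie far below the resolution $\nu$, and the data need not pass near the start of the test episode.

The offline episode visits independent waypoints $X$ from a wide Gaussian. At test time, the controller at offset $z$ moves by $X+y$ and compares its frame with the one stored for $X$. A wide Gaussian is almost invariant under translation, so the average result is close to $\Gamma(z+y)$, where
$$\Gamma(y):=\mathbb E\,\rho\big(\text{frame at }X-y/2,\ \text{frame at }X+y/2\big).\tag{2}$$
This function is unknown and may have many local minima, but it is even. The displacement to the target is therefore the center of symmetry of a function that the controller can measure. Comparing that function along two opposite rays gives a linear equation for $z$, and $\tilde O(d)$ adaptively chosen rays give a well-conditioned system.

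**Corollary 1** (Actuator calibration). *The same guarantee holds for unknown diagonal gains with entries of modulus in $[\frac12,2]$.*

For $B=I$, the anchored random walks of Anonymous (2026) can serve as the offline data (Remark 1).

## 3 UNKNOWN ACTION FRAMES

If the context rotates the actions, a replay visits different states than the offline episode did. The two sets of states still have the same distribution, and this suffices to identify the rotation.

**Theorem 3** (Orthogonal gains). *Let $d\ge2$, let $\iota$ have distortion at most $D$, and let $\varepsilon,R,\delta$ be as in Theorem 2. There is a learner that ends at $|z|\le\varepsilon$ with probability at least $1-\delta$ for every orthogonal $B$ and every $|z_0|\le R$. It reads*
$$d^{O(D^2)}/\delta+\tilde O\big(d^5D^8\log(R/\varepsilon)\big)$$
*frames and takes $(1+R)\,d^{O(D^2)}$ steps per frame in expectation.*

The test episode first learns, in its own action frame, a decoder of constant relative accuracy on average. This decoder is too coarse to reveal $B$ directly. However, the controller can measure its bias by applying it to frames whose displacement it knows. Removing that bias determines $B$ precisely on three quarters of all directions. The controller then repeats the procedure inside the remaining subspace, with a new decoder for each offline frame.

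**Theorem 4** (The exponent is necessary). *Fix $D\ge32$ and let $d$ be large enough. For every learner that reads at most $d^{D^2/256-3}$ frames, there are $\iota$ of distortion at most $D$, an orthogonal $B$ and $|z_0|=1$ for which it ends at $|z|\le\frac12$ with probability at most $\frac1{10}$.*

## 4 REALIZABILITY WITHOUT LEARNABILITY

Both controllers make the test episode sample nearly the same distribution of states as the offline episode. The next result gives three ways to prevent this.

**Theorem 5** (Exponential lower bounds). *Let $0<\eta\le\frac1{10}$ and $1\le N\le c\,e^{c\eta^2d}$. In each of the following settings and for every learner, there is an instance with $|z_0|=1$ and distortion at most $400$ on which it ends at $|z|\le\frac12$ with probability at most $\frac1{10}$.*

- *(a) Short probes. The gain is $I$. The learner reads at most $N$ frames, and reads test frames only within distance $1/\eta$ of its start.*
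- *(b) Anisotropic gain. The gain is unknown with $\|B-I\|\le\eta$, and the learner reads at most $N$ frames.*
- *(c) Non-commuting actions. Both phases share an unknown smooth, driftless, reachable and fully actuated dynamics $f$ with $|f(z,a)-z-a|\le\eta|a|$. The learner takes at most $N$ steps.*

**Corollary 2** (Encoders and forward models). *Let $B=I$ and $D=400$. Each of the following needs $e^{\Omega(d)}$ offline frames, if it must succeed with probability $\frac23$ for every $\iota$ and every $|z|\le1$:*

- *an encoder $e$ with $|e(\iota(z))-z|\le\frac12$;*
- *a forward model $m$ with $|m(\iota(z),a)-\iota(z+a)|\le\frac14$ for all actions $a$.*

On the same instances, Theorem 2 reaches the target with polynomially many frames. A history of probes is thus unnecessary for representing the chart, yet it reduces the data needed from exponential to polynomial. Encoders also remain hard to learn when they are trained and tested on one distribution (Remark 2).

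## 5 CONCLUSION AND LIMITATIONS

Action-coordinates can make precise control statistically tractable even when no accurate memoryless encoder for them can be learned. Whether they do depends on how the context distorts the actions.

Our upper bounds assume exact dynamics, no travel limits, and a context that does not alter the image at a given offset. They also assume that image distances keep growing with the offset, whereas distances between real images saturate. The polynomials are large and the controllers are not step-optimal. Theorem 3 assumes noise-free frames and does not bound computation.

The lower bounds choose the observation map and the gain together, and concern data from one reference context. They do not contradict the success of trained encoders on structured, low-dimensional tasks. We leave open whether an anisotropic gain that is randomly oriented, independently of $\iota$, can be handled at polynomial cost.

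## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

I. Aharoni, B. Maurey, and B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel Journal of Mathematics*, 52, 1985.

Anonymous. Action-coordinate world models for precise control from offline data, 2026. arXiv:2612.29612.

R. Baraniuk and M. Wakin. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 9, 2009.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

S. Dean and B. Recht. Certainty equivalent perception-based control. In *L4DC*, 2021. arXiv:2008.12332.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

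O. Giladi, A. Naor, and G. Schechtman. Bourgain's discretization theorem. *Annales de la Faculté des Sciences de Toulouse*, 21, 2012.

C. Gouriéroux, A. Monfort, and E. Renault. Indirect inference. *Journal of Applied Econometrics*, 8, 1993.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

S. Korman, D. Reichman, and G. Tsur. Tight approximation of image matching, 2011. arXiv:1111.1713.

J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11, 1964.

S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In *STOC*, 2018.

Z. Mhammedi, D. J. Foster, M. Simchowitz, D. Misra, W. Sun, A. Krishnamurthy, A. Rakhlin, and J. Langford. Learning the linear quadratic regulator from nonlinear observations. In *NeurIPS*, 2020. arXiv:2010.03799.

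M. Milford and G. Wyeth. SeqSLAM: Visual route-based navigation for sunny summer days and stormy winter nights. In *ICRA*, 2012.

Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*, 2015.

Y. Song, L. Wu, D. J. Foster, and A. Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. In *ICML*, 2024. arXiv:2405.19269.

E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

J. Zeil, M. Hofmann, and J. Chahl. Catchment areas of panoramic snapshots in outdoor scenes. *Journal of the Optical Society of America A*, 20, 2003.

## A Mathematical details for Section 2

We first show how to halve an offset $|z|\le1$ using a $(D,\bar\nu)$-dissimilarity. With a large absolute constant $C_0$, put
$$U=24D^2\sqrt d,\quad K=\lceil C_0d\log(2dD)\rceil,\quad \tau=\frac1{8\sqrt K},\quad s=\max\Big\{\frac{2U}\tau,\bar\nu\Big\},\quad L=12Ds\sqrt d.$$
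Note that $U=2DL/s$ and $s\ge\sqrt d$.

### A.1 Locating a center of symmetry

Let $\Gamma\ge0$ be measurable and even, with $|y|-\bar\nu\le\Gamma(y)\le D|y|+\bar\nu$. Let $t$ be uniform on $[0,L]$ and let $G,G'$ be standard Gaussian vectors, all independent. For a unit vector $v$, put $W_\pm=z\pm tv+sG+sG'$ and
$$w(v)=\frac1s\,\mathbb E[\Gamma(W_+)\,G],\qquad b(v)=\frac12\,\mathbb E[\Gamma(W_+)-\Gamma(W_-)].$$

**Lemma 1** (One linear equation). *If $|z|\le1$, then $\langle w(v),v\rangle\ge\frac12$, $|w(v)|\le U$ and $|b(v)-\langle w(v),z\rangle|\le\tau$.*

*Proof.* The function $\bar\Gamma(y)=\mathbb E\,\Gamma(y+sG+sG')$ is smooth and even. By Jensen's inequality and the triangle inequality,
$$|y|-\bar\nu\le\bar\Gamma(y)\le D|y|+2Ds\sqrt d+\bar\nu.$$
Its first and second derivatives along a unit vector $u$ are the expectations of $\Gamma(y+sG+sG')$ times $\langle G,u\rangle/s$ and times $(\langle G,u\rangle^2-1)/s^2$. For $|y|\le L+1$, the $L^2$ norm of $\Gamma(y+sG+sG')$ is at most $2DL$. Cauchy–Schwarz gives, on that ball,
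$$|\nabla\bar\Gamma|\le U,\qquad\|\nabla^2\bar\Gamma\|\le\sqrt2\,U/s\le\tau.$$
Since $w(v)=\mathbb E_t\nabla\bar\Gamma(z+tv)$, we get $|w(v)|\le U$ and
$$\langle w(v),v\rangle=\frac{\bar\Gamma(z+Lv)-\bar\Gamma(z)}L\ge\frac{L-6Ds\sqrt d}L=\frac12.$$
By evenness, $b(v)=\frac12\mathbb E_t[\bar\Gamma(tv+z)-\bar\Gamma(tv-z)]$. Taylor expansion at $tv+z$ shows that the bracket differs from $2\langle\nabla\bar\Gamma(tv+z),z\rangle$ by at most $2\tau$. □

**Lemma 2** (Enough equations). *Suppose that for any chosen $v$ we can obtain $\hat w,\hat b$ within $\tau$ of $w(v),b(v)$. Then at most $K$ choices yield $\hat z$ with $|\hat z|\le1$ and $|\hat z-z|\le\frac38$.*

*Proof.* Let $M=\sum_j\hat w_j\hat w_j^\top$ be the sum over the measurements so far. While $M$ has an eigenvalue below $1$, measure along a unit eigenvector $v$ for it. Lemma 1 gives $\langle\hat w,v\rangle\ge\frac38$ and $|\hat w|\le2U$. The measurement multiplies $\det(I+M)$ by
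$$1+\hat w^\top(I+M)^{-1}\hat w\ge1+\tfrac12\langle\hat w,v\rangle^2\ge\tfrac{16}{15}.$$
After $k$ measurements we thus have $(16/15)^k\le(1+4kU^2)^d$. This fails at $k=K$ if $C_0$ is large, so the loop stops earlier, with $M\succeq I$.

Every residual $\hat b_j-\langle\hat w_j,z\rangle$ has modulus at most $3\tau$. The least-squares solution is therefore within $3\tau\sqrt K=\frac38$ of $z$. Projecting it onto the unit ball does not increase the error. □

### A.2 Measuring by replay

With another large absolute constant $C_1$, put
$$S=C_1L(DL/\tau)^2,\qquad\eta_0=L/(S^2\sqrt d).$$
Define $\Gamma$ by (2) with $X\sim\mathcal N(0,S^2I)$. It is even because $\rho$ is symmetric, and Definition 2 gives the bounds required in Section A.1.

**Lemma 3** (Replay). *Let $|z|\le1$ and $\|B-I\|\le\eta_0$. With probability at least $1-\delta'$, the controller at $z$ can estimate $w(v)$ and $b(v)$ within $\tau$. It uses $O((DL/\tau)^2\log(2d/\delta'))$ offline frames at independent waypoints $X$, and as many test frames.*

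*Proof.* Take an unused waypoint $X$, draw $t,G,G'$, and put $Y=\pm tv+sG$. Move by $X+Y+sG'$, read a frame and move back. Let $Z_\pm$ be the dissimilarity of this frame to the offline frame at $X$. We compare three pairs of positions:
$$\big(X,\ z+B(X+Y+sG')\big),\qquad(X,\ X+W_\pm),\qquad(X-W_\pm/2,\ X+W_\pm/2).$$
The first is the actual pair. With the third, $Z_+G/s$ and $(Z_+-Z_-)/2$ would have means exactly $w(v)$ and $b(v)$.

Given $(t,G,X)$, the second entries of the first two pairs have laws $\mathcal N(z+B(X+Y),s^2BB^\top)$ and $\mathcal N(z+X+Y,s^2I)$. By Pinsker's inequality, their total variation distance is at most $C\eta_0(|X+Y|+\sqrt d)$. The mean of this bound is at most $C\eta_0S\sqrt d=CL/S$.

Given $(t,G,G')$, the last two pairs differ by shifting $X$ by $W_\pm/2$. This costs at most $|W_\pm|/S$ in total variation, again with mean at most $CL/S$. So, jointly with $G$, the first and third pairs are within $CL/S$ in total variation.

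For both pairs, the distance between the two positions has $L^4$ norm at most $CL$, because $\eta_0S\sqrt d\le1$. Hence $Z_\pm$ and $Z_+G/s$ have $L^2$ norm at most $CDL$ under both laws. By coupling and Cauchy–Schwarz, the biases are at most $CDL\sqrt{L/S}$. This is at most $\tau/2$ for large $C_1$.

Finally, a coordinatewise median of means of $n$ independent samples is within $CDL\sqrt{\log(2d/\delta')/n}$ of the mean with probability $1-\delta'$. The stated sample size makes this at most $\tau/2$. □

### A.3 Proofs

*Proof of Theorem 2.* Put $\bar\nu=\nu/\varepsilon$ and run one round for each $r=R,R/2,R/4,\dots$ with $r>\varepsilon$. The offline episode visits enough independent waypoints from $\mathcal N(0,r^2S^2I)$ for every round.

Suppose $|z|\le r$ at the start of a round. Dividing lengths and $\rho$ by $r$ gives $|z|\le1$ and a $(D,\bar\nu)$-dissimilarity. Lemmas 2 and 3 provide $\hat z$, and the controller moves by $-\hat z$. If the loop has not stopped after $K$ measurements, it takes $\hat z=0$. When all estimates are accurate,
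$$|z-B\hat z|\le\tfrac38+\eta_0\le\tfrac12.$$
Each waypoint is used once and is independent of all earlier decisions. A union bound with $\delta'=\delta/(K\lceil\log_2(R/\varepsilon)\rceil)$ gives the success probability.

A round reads $\tilde O(K(DL/\tau)^2)=\tilde O(d^3D^4s^2)$ frames, and $s^2\le\tilde O(d^2D^4)+\bar\nu^2$. A displacement $x$ takes at most $1+|x|$ steps, and every displacement used has expected length $O(RS\sqrt d)$. □

*Proof of Corollary 1.* Let $B=\mathrm{diag}(b_j)$ and $S'=28D(R+\nu)/\eta_0$. Add the waypoints $S'e_j$ to the offline episode. Fix $j$ and put $t^*=S'/b_j$. The dissimilarity $\rho_t$ between the frame at displacement $te_j$ and the offline frame at $S'e_j$ satisfies
$$\tfrac12|t-t^*|-R-\nu\le\rho_t\le2D|t-t^*|+DR+\nu.$$
Suppose $t^*$ lies in a known interval of half-width $\ell$, initially $[-2S',2S']$. Minimize $\rho_t$ over a grid of spacing $\ell/(20D)$ in that interval. The minimizer is within $\ell/5+4D(R+\nu)$ of $t^*$. This is at most $\ell/2$ as long as $\ell\ge14D(R+\nu)$.

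After $O(\log(1/\eta_0))$ halvings we have $t_j$ with $|b_jt_j/S'-1|\le\eta_0$. All axes together take $O(dD\log(1/\eta_0))$ frames, at displacements $O(S')$. Return to the start and apply Theorem 2 with every test displacement multiplied by $\mathrm{diag}(t_j/S')$. □

**Remark 1** (Anchored random walks). For $B=I$, Lemma 3 uses only that the law of $X$ changes little under a shift. Let $X$ be the endpoint of $T$ actions drawn uniformly from $[-\alpha,\alpha]^d$. Its coordinates are independent, with unimodal densities of height $O(1/(\alpha\sqrt T))$. A shift by $y$ therefore costs $O(\sqrt d\,|y|/(\alpha\sqrt T))$ in total variation. So the endpoints of independent anchored walks with $T\ge Cd(RS/\alpha)^2$ can replace the waypoints.

## B Mathematical details for Section 3

### B.1 Identifying a rotation

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

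**Lemma 4** (A coarse decoder). *Let $h\colon\mathbb R^m\to\mathbb R^p$ have distortion at most $D$. From its values at $0$ and at $(m+1)^{O(D^2)}$ independent standard Gaussian points, one can construct a $1$-Lipschitz $g\colon\mathbb R^p\to\mathbb R^m$ with*
$$\mathbb E|g(h(G))-G|^2\le m/64.$$
*The expectation covers the points and an independent standard Gaussian $G$.*

*Proof.* Assume $h(0)=0$ and write $\|\cdot\|_2$ for the Gaussian $L^2$ norm. Expand $h=\sum_\alpha c_\alpha H_\alpha$ in orthonormal Hermite polynomials. Then
$$\sum_\alpha|\alpha|\,|c_\alpha|^2=\mathbb E\|\nabla h(G)\|_F^2\le D^2m.$$
With $k=\lceil2048D^2\rceil$, the terms of degree above $k$ have total squared norm at most $D^2m/k$.

Estimate the at most $(m+1)^k$ other coefficients by empirical means over $n=k(1+2k)(m+1)^k$ points, and call the resulting polynomial $\hat h$. Since
$$\mathbb E[|h(G)|^2H_\alpha(G)^2]\le D^2\,\mathbb E[|G|^2H_\alpha(G)^2]=D^2(m+2|\alpha|),$$
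the variances sum to at most $D^2m/k$. Hence $\mathbb E\|\hat h-h\|_2^2\le m/1024$.

Choose a $1$-Lipschitz $g$ that minimizes $\|g\circ\hat h-\mathrm{id}\|_2$ up to $\sqrt m/16$. Taking the first such map in a countable dense family makes the choice measurable. A Kirszbraun extension of $h^{-1}$ shows that the infimum is at most $\|\hat h-h\|_2$. Therefore
$$\|g\circ h-\mathrm{id}\|_2\le2\|\hat h-h\|_2+\sqrt m/16,$$
whose root mean square is at most $\sqrt m/8$. □

Fix $0<\gamma\le\frac18$ and put $S_1=DR/\gamma$ and $Q=B^\top$. The test episode can evaluate
$$h(y)=\iota(z_0+S_1By)/S_1,$$
which has distortion at most $D$. The offline episode records independent pairs $(x,o)$ with $x\sim\mathcal N(0,I)$ and $o=\iota(S_1x)/S_1$. They satisfy $|o-h(Qx)|\le\gamma$.

**Lemma 5** (One stage). *Let $P$ be an orthogonal projection whose kernel has dimension $m\ge1$, and let $\hat Q$ be orthogonal with $\|P(\hat Q-Q)\|_F\le\beta$. From $P$, $\hat Q$, $O(d^2D^2/(\gamma^2\delta'))$ unused offline pairs and $(m+1)^{O(D^2)}$ times as many test frames, one can compute an orthogonal projection $P_+$ and an orthogonal $\hat Q_+$ such that, with probability at least $1-\delta'$,*
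$$\dim\ker P_+\le m/4,\qquad\|P_+(\hat Q_+-Q)\|_F\le9D\beta+12\gamma.$$

*Proof.* We first construct, for the analysis only, an orthogonal $Q'$ with
$$PQ'=P\hat Q,\qquad\|Q'-Q\|_F\le\sqrt3\,\beta.\tag{3}$$
Write $T=\hat QQ^\top$ in blocks along $\operatorname{im}P\oplus\ker P$. Then $\|T_{11}-I\|_F^2+\|T_{12}\|_F^2\le\beta^2$, and orthogonality gives $\|T_{21}\|_F=\|T_{12}\|_F$. In the polar decomposition $T_{22}=OH$ we have $0\preceq H\preceq I$, so
$$\|H-I\|_F^2\le\operatorname{tr}(I-H^2)=\|T_{12}\|_F^2.$$
Thus $Q'=\mathrm{diag}(I,O^\top)\,\hat Q$ satisfies (3).

For $v\in\operatorname{im}P$, let $g_v$ be the decoder of Lemma 4 for the map $e\mapsto h(v+e)$ on $\ker P$. It is built from fresh test frames at each use. Put $V(v,o)=v+g_v(o)$ and, with $X$ standard Gaussian,
$$M=\mathbb E\big[V(PX,h(X))\,X^\top\big],\qquad A=\mathbb E\big[V(P\hat Qx,o)\,x^\top\big].$$
The controller can sample both matrices, the second by using offline pairs.

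Bessel's inequality gives $\|\mathbb E[ZX^\top]\|_F^2\le\mathbb E|Z|^2$ for any square-integrable vector $Z$. With Lemma 4 this yields $\|M-I\|_F\le\sqrt m/8$. Now couple the two expectations by $X=Q'x$. Then $PX=P\hat Qx$ and $|o-h(X)|\le\gamma+D|(Q-Q')x|$. As $V$ is $1$-Lipschitz in $o$, Bessel's inequality also gives
$$\|A-MQ'\|_F\le\gamma+\sqrt3D\beta.\tag{4}$$

Next we bound the variances. Write $X=v+e$ with $v=PX$, and put $\Delta(e)=g_v(h(v+e))-e$. For an independent copy $e'$ of $e$,
$$|\Delta(e)|\le|\Delta(e')|+(D+1)|e-e'|.$$
Given $X$, the first term has second moment at most $m/64$. Hence $\mathbb E[|V(PX,h(X))|^2|X|^2]\le CD^2d^2$. Replacing $h(X)$ by $o$ changes $V$ by at most $\gamma+2D|x|$, so the same bound holds for the samples of $A$. By Chebyshev's inequality, the empirical means $\hat M,\hat A$ are both within $\gamma$ of $M,A$ in Frobenius norm with probability $1-\delta'$. Assume this.

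Let $\ker P_+$ be spanned by the right singular vectors of $\hat M$ with singular value below $\frac12$. Each such vector $u$ has $|(\hat M-I)u|>\frac12$, while $\|\hat M-I\|_F\le\sqrt m/4$. So there are at most $m/4$ of them. Moreover, $\|P_+Y\|_F\le2\|\hat MY\|_F$ for every matrix $Y$.

Let $\hat Q_+$ minimize $\|\hat M\hat Q_+-\hat A\|_F$ over orthogonal matrices. By (4), the candidate $Q'$ attains at most $3\gamma+\sqrt3D\beta$. Thus $\|P_+(\hat Q_+-Q')\|_F\le12\gamma+4\sqrt3D\beta$. Adding (3) and using $5\sqrt3<9$ finishes the proof. □

*Proof of Theorem 3.* Let $\ell=\lfloor\log_4d\rfloor+1$, let $\eta_0$ be as in Theorem 2 with $\nu=0$, and put $\gamma=\eta_0/(2(9D)^\ell)$. Then $1/\gamma\le d^{O(\log 2D)}$.

Start from $P=0$, $\hat Q=I$ and $\beta=0$, and apply Lemma 5 repeatedly with $\delta'=\delta/(2\ell)$. With probability $1-\delta/2$, after at most $\ell$ stages we have $P=I$ and
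$$\|B\hat Q-I\|\le\|\hat Q-Q\|_F\le2\gamma(9D)^\ell=\eta_0.$$
This takes $d^{O(D^2)}/\delta$ frames, at displacements of expected length $O(S_1\sqrt d)$. Return to the start and apply Theorem 2, with failure probability $\delta/2$ and all test displacements multiplied by $\hat Q$. □

### B.2 The lower bound on the exponent

Fix an odd $k$ and let $d\to\infty$. Let $Y_1,\dots,Y_n$ be a basis of the homogeneous harmonic polynomials of degree $k$, orthonormal for the uniform probability measure on the sphere. Put
$$\Psi(z)=n^{-1/2}|z|^{1-k}\big(Y_1(z),\dots,Y_n(z)\big),\qquad\Psi(0)=0.$$
We use the following standard facts about spherical harmonics (see Stein & Weiss, 1971, Chapter IV).

- The dimension is $n=\Theta_k(d^k)$.
- We have $\Psi(Bz)=\pi(B)\Psi(z)$ for an irreducible orthogonal representation $\pi$ of the orthogonal group.
- For unit vectors, $\langle\Psi(u),\Psi(u')\rangle=P_k(\langle u,u'\rangle)$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. Its coefficients tend to those of $t^k$.

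**Lemma 6** (A random observation map). *Let $\mathcal G$ be a standard Gaussian $p\times n$ matrix with $p=d^2$. With probability $1-o(1)$, the map $4p^{-1/2}\mathcal G\Psi$ has distortion at most $8\sqrt k$.*

*Proof.* On $[-1,1]$, the polynomial $(1-P_k(t))/(1-t)$ converges uniformly to $1+t+\dots+t^{k-1}$. The limit lies in $[\frac12,k]$ because $k$ is odd. If $z,z'$ have norms $r,r'$ and cosine $t$, then
$$|\Psi(z)-\Psi(z')|^2=(r-r')^2+2rr'(1-P_k(t)),$$
and the same formula with $t$ in place of $P_k(t)$ gives $|z-z'|^2$. For large $d$, every secant $(\Psi(z')-\Psi(z))/|z'-z|$ therefore has norm in $[\frac12,\sqrt{2k}]$.

By homogeneity, every secant is, up to sign, of the form $(\Psi(z+\lambda v)-\Psi(z))/\lambda$ with $|z|=|v|=1$ and $0<\lambda\le2$. For $\lambda\ge\frac12$ this is $O_k(1)$-Lipschitz in $(z,v,\lambda)$, since $\Psi$ is Lipschitz. For $\lambda\le\frac12$ it equals $\int_0^1\nabla\Psi(z+t\lambda v)v\,dt$. The polynomial map $n^{-1/2}(Y_i)_i$ has norm $1$ on the sphere, so polarization bounds the first two derivatives of $\Psi$ by $O_k(1)$ on $\{|z|\ge\frac12\}$. Hence the secant is $O_k(1)$-Lipschitz in this range too.

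The secants thus have a $1/(100n)$-net of size $e^{O_k(d\log d)}$. Each net point keeps its norm under $p^{-1/2}\mathcal G$ up to a factor $1\pm\frac14$, except with probability $2e^{-cp}$. Also $\|p^{-1/2}\mathcal G\|\le n$, except with probability $1/n$. On these events, the images of all secants have norm in $[\frac14,2\sqrt k]$. □

*Proof of Theorem 4.* Let $k$ be the largest odd integer with $8\sqrt k\le D$. The learner then reads $N\le d^{k/4-2}$ frames. Fix a unit vector $z_0$, draw $B$ from the Haar measure, and put $\iota(z)=4p^{-1/2}\mathcal G\Psi(z-z_0)$. Fix the learner's random choices.

Up to a known factor, an offline frame at $z$ is $\mathcal G\Psi(z-z_0)$ and a test frame at displacement $x$ is $\mathcal G\pi(B)\Psi(x)$. We strengthen the learner by letting it query arbitrary vectors of $\mathbb R^n$. By Gram–Schmidt and padding, it adaptively chooses orthonormal $q_1,\dots,q_N$ and receives $\mathcal Gq_i$. It then chooses orthonormal $q'_1,\dots,q'_N$ and receives $\mathcal G\pi(B)q'_j$. Let $\Xi\in\mathbb R^{p\times2N}$ collect the answers. The queries and the final displacement $x$ are functions of $\Xi$. Put $\Lambda_{ij}=\langle q_i,\pi(B)q'_j\rangle$.

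Consider first the *ideal* law, in which $\Xi$ is standard Gaussian and independent of $B$. Irreducibility gives $\mathbb E[\pi(B)qq^\top\pi(B)^\top]=I/n$ for unit $q$, so $\mathbb E\|\Lambda\|_F^2=N^2/n$. The direction of $Bx$ is uniform if $x\neq0$, so $|z_0+Bx|\le\frac12$ has probability $o(1)$. By Markov's inequality, the event
$$\mathcal E=\big\{\|\Lambda\|_F\le10N/\sqrt n,\ \ \|\Xi\|_F^2\le200pN,\ \ |z_0+Bx|>\tfrac12\big\}$$
has ideal probability at least $0.98-o(1)$.

Now fix $B$ in the real experiment. Given the earlier answers, the next answer has the same Gaussian law as if the queries had been fixed in advance. Multiplying these conditional densities shows that, wherever $\|\Lambda\|<1$, the density of $\Xi$ equals that of $p$ independent Gaussian rows with covariance
$$\Sigma=\begin{pmatrix}I&\Lambda\\\Lambda^\top&I\end{pmatrix},$$
with $\Lambda$ evaluated at $\Xi$. On $\mathcal E$ we have $\|\Lambda\|\le\frac12$ for large $d$. Hence $\det\Sigma\le1$ and $\Sigma^{-1}\preceq(1+2\|\Lambda\|)I$. The ratio of the real to the ideal density is therefore at least
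$$\exp\big(-\|\Lambda\|\,\|\Xi\|_F^2\big)\ge\exp\big(-2000\,pN^2/\sqrt n\big)=1-o(1).$$
So the learner fails with probability at least $0.98-o(1)$. Average over its random choices and discard the exceptional $\mathcal G$ of Lemma 6 to obtain the required instance. □

## C Mathematical details for Section 4

The following extension lemma is due to Mahabadi et al. (2018). We include the short proof with cruder constants.

**Lemma 7** (Outer extension). *If $\kappa\colon A\to\mathbb R^p$ satisfies (1) on $A\subset\mathbb R^d$, then $2(\kappa,0)$ extends to a map $\mathbb R^d\to\mathbb R^{p+d}$ of distortion at most $4D+2$.*

*Proof.* Extend $\kappa$ to a $D$-Lipschitz $F_1$ and $\kappa^{-1}$ to a $1$-Lipschitz $g$. The map $F_2(z)=z-g(F_1(z))$ is $(D+1)$-Lipschitz and vanishes on $A$. Since $z=F_2(z)+g(F_1(z))$, the map $2(F_1,F_2)$ does not decrease distances. □

*Proof of Theorem 5.* We confine the two phases to two separated sets, and define the frames on each set without reference to the target.

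**The two sets.** Let $u$ be a uniform unit vector. Independently, let $J$ be a Haar conjugate of a diagonal sign matrix with trace $0$ or $1$. Put $\theta=\eta/100$ and
$$\mathcal K=\big\{x:\ |\langle u,x\rangle|\le\theta|x|,\ \ |\langle Ju,x\rangle|\le\theta|x|,\ \ |\langle x,Jx\rangle|\le\theta|x|^2\big\}.$$
By concentration on the sphere, a fixed $x$ lies outside $\mathcal K$ with probability at most $Ce^{-c'\eta^2d}$, for an absolute $c'>0$.

The test episode starts at $z_0=u$. Its state at displacement $x$ will be
$$\Phi(x)=\begin{cases}u+x&\text{in (a)},\\ u+x+\eta Jx&\text{in (b)},\\ u+x+\eta\psi(x)u&\text{in (c)},\end{cases}\qquad\psi(x)=\sqrt{1+|x|^2}-1.$$
In (b) this means $B=I+\eta J$. In every case $\Phi-\mathrm{id}$ is $\eta$-Lipschitz, so $\Phi$ is a diffeomorphism and $|\Phi(x)-x|\le H(x):=1+\eta|x|$. Let $\mathcal K'=\mathcal K\cap\{|x|\le1/\eta\}$ in (a), and $\mathcal K'=\mathcal K$ otherwise.

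**Separation.** We claim that
$$\Delta:=|\Phi(x)-y|\ge H(x)/22\qquad\text{for }x\in\mathcal K',\ y\in\mathcal K.\tag{5}$$
Since $\langle u,y\rangle\le\theta(|x|+H(x)+\Delta)$, we have
$$(1+\theta)\Delta\ge\langle u,\Phi(x)\rangle-\theta(|x|+H(x)).\tag{6}$$
In all cases $\langle u,\Phi(x)\rangle\ge1-2\theta|x|$. If $\eta|x|\le10$, then (6) gives $\Delta\ge\frac12\ge H(x)/22$. This settles (a).

Let $\eta|x|>10$. In (c) we have $\langle u,\Phi(x)\rangle\ge1-\eta+(\eta-\theta)|x|$, and (6) gives $\Delta\ge H(x)/2$.

In (b), put $\xi=x+\eta Jx$ and $q(y)=\langle y,Jy\rangle-\theta|y|^2$. Then $q(y)\le0$, while
$$q(\xi)=2\eta|x|^2+(1+\eta^2)\langle x,Jx\rangle-\theta|\xi|^2\ge1.9\,\eta|x|^2.$$
If $|\xi-y|\le\eta|x|/2$, then $q(\xi)-q(y)\le(1+\theta)|\xi-y|\,|\xi+y|\le1.2\,\eta|x|^2$, a contradiction. Hence $\Delta\ge\eta|x|/2-1\ge H(x)/22$, which proves (5).

Moreover,
$$|\Phi(x)|>\tfrac12\qquad\text{for every }x\in\mathcal K.\tag{7}$$
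Indeed, $\langle u,\Phi(x)\rangle\ge0.8$ if $\eta|x|\le10$, and $|\Phi(x)|\ge0.9|x|-1$ otherwise.

**The observation map.** Define
$$\kappa(y)=2(y,0)\ \text{ for }y\in\mathcal K,\qquad\kappa(\Phi(x))=2(x,H(x))\ \text{ for }x\in\mathcal K'.$$
Within either set, $\kappa$ multiplies distances by a factor in $[1,3]$. Between the sets, (5) gives
$$\Delta\le|x-y|+H(x)\le\Delta+2H(x)\le45\Delta.$$
So $\kappa$ satisfies (1) with constant $90$. Lemma 7 provides $\iota$ of distortion at most $362$ that equals $2(\kappa,0)$ on both sets.

**The dynamics in (c).** The sets $\mathcal K$ and $\Phi(\mathcal K)$ are closed and disjoint. Choose a smooth $\chi\colon\mathbb R^d\to[0,1]$ that is $0$ on the first and $1$ on the second. With $x=\Phi^{-1}(z)$, put
$$f(z,a)=z+a+\eta\,\chi(z)\big(\psi(x+a)-\psi(x)\big)u.$$
Then $f(y,a)=y+a$ and $f(\Phi(x),a)=\Phi(x+a)$ for $x,y\in\mathcal K$. As a function of $a$, the increment $f(z,a)-z$ is the identity plus an $\eta$-Lipschitz map that vanishes at $0$. So $f$ is driftless and fully actuated. One step covers a ball of radius $1-\eta$, so $f$ is reachable.

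**Indistinguishability.** Run the learner against the following answers. Offline, return $4(y,0,0)$ at displacement $y$ from the target. At test time, return $4(x,H(x),0)$ at displacement $x$. This run is independent of $(u,J)$.

Consider the displacements at which the learner reads frames, together with its final displacement. In (c), consider those after every step. There are at most $N+1$ of them. If $c$ is small enough, all lie in $\mathcal K$ with probability at least $0.9$. Fix $(u,J)$ for which this holds over the learner's randomness.

On this event, induction over time shows that the run coincides with the run on the instance constructed above. By (7), it ends at distance more than $\frac12$ from the target. □

*Proof of Corollary 2.* Given the encoder, read the first test frame $o$ and move by $-e(o)$. Given the forward model, take any action with $|m(o,a)-\iota(0)|\le\frac14$. The action $-z_0$ qualifies, and every such action has $|z_0+a|\le\frac12$ by (1). Both learners read test frames only at their start, so Theorem 5(a) applies with $\eta=\frac1{10}$. □

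*Proof of Theorem 1.* Part 1 follows from Corollary 1, part 2 from Theorems 3 and 4, and the lower bound of part 3 from Theorem 5(b). For its upper bound, record $\iota(0)$ and read test frames on a $1/(3D)$-net of the displacements of norm at most $2$. Such a net has at most $(CD)^d$ points. One of these frames is within $\frac12$ of $\iota(0)$, and by (1) any such frame is taken at $|z|\le\frac12$. □

**Remark 2** (No distribution shift). Take $n=\lfloor e^{cd}\rfloor$ unit vectors with $|\langle u_i,u_j\rangle|\le\frac12$ for $i\ne j$, and let $\mu$ be uniform on $\{\pm u_j\}$. For independent random signs $\sigma_j$, the map $\pm u_j\mapsto\pm2\sigma_ju_j$ satisfies (1) with constant $4$ and extends by Lemma 7. After at most $n/10$ labelled samples from $\mu$, a fresh sample involves an unseen sign with probability at least $0.9$. Its state is then equally likely to be either of two points at distance $2$. For some choice of signs, the learned memoryless encoder therefore errs by at least $1$ with probability at least $0.45$.
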